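# Testing unidimensionality of a data matrix without an eigengap or a fixed number of columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and He (2009) test whether the mean of an $n\times m$ data matrix has rank one by projecting the second singular vector on target directions. Their null theory keeps $m$ fixed and needs the second population component to be identifiable, which it is not when the data are rank one plus isotropic noise. We prove a finite-sample normal approximation for the same statistics. It assumes only that the noise has exchangeable rows and that the design is bounded and centered, and its error is controlled by a delocalization index that involves neither $m$ nor an eigengap. It follows that the tests are valid for every sequence $m=m_n$ when the errors are i.i.d. with four moments, and for $m=o(\sqrt n)$ under arbitrary dependence within rows. The Gumbel limit of the maximum test holds without normality. Centering can be exchanged for symmetry of the noise. Examples show that it cannot simply be dropped, and that the order $\sqrt n$ is sharp.

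## 1. Introduction

A probe set on an oligonucleotide microarray yields an $n\times m$ matrix $Y$ of intensities, with a row for each array and a column for each probe. The model $y_{ij}=\theta_i\phi_j+\varepsilon_{ij}$ of Li and Wong (2001) reduces each row to one expression index. Feng and He (2009) proposed to check this reduction by comparing the second component $\hat\theta_2$ of the singular value decomposition with a direction $a$ orthogonal to the mean of the first. Their Theorem 3.1 states that the standardized value of $a^T\hat\theta_2$ is asymptotically normal if $\mathbb EY$ has rank one. They derive a $\chi^2$ test from it, and also a maximum test under normality, an assumption that their simulations suggest is unnecessary.

This theory, like its robust version in Feng and He (2014), fixes $m$ and expands the second right singular vector around a limit. In the Li–Wong model itself there is no such limit, because the second population eigenvalue is tied with all later ones. When $m$ is comparable to $n$, even a separated component is estimated inconsistently.

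We obtain the null distribution without estimating a second component. We condition on the noise and randomize the assignment of its rows to the arrays. For a constant mean, the combinatorial central limit theorem of Bolthausen (1984) then applies; Tao and Vu (2012) make a related use of the symmetries of an eigenvector. For a nonconstant mean, the singular vector changes with the assignment, and a contrast between groups of arrays is fixed by every permutation that preserves the groups. Our main step is to show that the effect of a transposition on the singular vector cancels to first order, because $a$ is orthogonal to the mean.

The closest distributional results come from random matrix theory. Bloemendal et al. (2016) obtain $\chi^2$ limits for squared components of non-outlier eigenvectors of spiked covariance matrices. They allow arbitrary directions, but assume independent underlying entries, moments of all orders, and $\log m\asymp\log n$. Bao, Ding and Wang (2021) treat outlying singular vectors, and Agterberg (2023) allows small positive gaps. Bao, Wang and Zhu (2026) study the overlap with a critical spike in Gaussian ensembles. Paindaveine, Remy and Verdebout (2020) test weakly identified principal directions in fixed dimension. To our knowledge, no earlier result covers exchangeable noise with a nonconstant mean, or gives the present limit for all $m$ under four moments.

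Two of our tools are classical: Stein's method with random transpositions [Ho and Chen (1978); Bolthausen (1984)], and the secular equation of a rank-one perturbation [see Benaych-Georges and Nadakuditi (2011)].

Section 2 describes the model and the delocalization index. Section 3 gives the main theorem and applies it to the three tests. Section 4 contains two counterexamples, and Section 5 concludes. Proofs of the theorems are in the Appendix.

## 2. Model and estimation

### 2.1. A multiplicative model with random effects

We consider
$$Y=\theta_1\phi_1^T+\theta_2\phi_2^T+\sigma E,\qquad \theta_j=\mu_j+\sigma_j\zeta_j,\tag{2.1}$$
where $m$ and all parameters may depend on $n$. The assumptions follow those of Feng and He (2009).

- **(M1)** $\phi_1,\phi_2\in\mathbb R^m$ are orthonormal.
- **(M2)** The entries of $\zeta_j$ are i.i.d. from a fixed law with mean 0, variance 1 and finite fourth moment.
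- **(M3)** The rows $\varepsilon_i$ of $E$ are i.i.d. with mean 0 and covariance $I_m$. Their entries, which may be dependent, have uniformly bounded fourth moments.
- **(M4)** $\zeta_1$, $\zeta_2$ and $E$ are independent.
- **(M5)** $\sigma>0$ and $\sigma_1,\sigma_2\ge0$ are bounded, and $\liminf(n^{-1}\|\mu_1\|^2+\sigma_1^2-\sigma_2^2)>0$.
- **(M6)** $\sum_i\mu_{1i}^4=O(n)$.

Note that $\sigma_2$ may vanish, and that $\sigma$ may tend to zero at any rate. Under $H_0:\mu_2=0$, writing $\mu=\mu_1$ and $\phi=\phi_1$, we have
$$Y=\mu\phi^T+Z,\qquad\|\phi\|=1.\tag{2.2}$$
Our main theorem uses only (2.2) and a symmetry of $Z$.

### 2.2. Least squares prediction of row effects

Let $\hat u$ be a unit eigenvector for the second largest eigenvalue of $YY^T$, drawn uniformly from the unit sphere of its eigenspace. In particular, its sign is random, which does not affect two-sided tests. The least squares prediction $\hat\theta_2$ is $\hat u$ times the second singular value.

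Let $K=Z(I-\phi\phi^T)Z^T$ have eigenvalues $\kappa_1\ge\dots\ge\kappa_n$ and eigenvectors $v_1,\dots,v_n$, with a uniformly random orthonormal basis in each eigenspace. Let $P_l$ project on $v_1,\dots,v_l$. With $e_i$ the coordinate vectors and $\mathbf 1$ the vector of ones, define
$$\Delta=\min_{2\le L<n}\Big\{L^{-1/2}+\mathbb E\Big(\max_i\|P_Le_i\|+n^{-1/2}\|P_L\mathbf 1\|+\|\hat u-P_L\hat u\|\Big)\Big\}.$$
Thus $\Delta$ is small when $\hat u$ lies near a leading subspace of the noise that is spread over the arrays. That subspace may have any dimension $o(n)$ and need not be separated from the rest of the spectrum.

**Theorem 2.1.** *Assume (M1)–(M6) and $H_0$.*

*(i) $\Delta=O\{(m/\sqrt n)^{1/4}\}$.*

*(ii) If the entries of $E$ are i.i.d. from a fixed law, then $\Delta\to0$ for every sequence $m=m_n\ge2$.*

## 3. Hypothesis testing

Let $A$ be a deterministic $k\times n$ matrix of target directions, and let $\hat\sigma^2$ be the empirical variance of the entries of $\hat\theta_2$. The tests of Feng and He (2009) are functions of
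$$T=\frac{n^{-1/2}A\hat\theta_2}{\hat\sigma}=\frac{A\hat u}{\{1-n^{-1}(\mathbf 1^T\hat u)^2\}^{1/2}}.$$
We take the last expression as the definition, with $T=0$ if its denominator vanishes. For a constant $B\ge1$, we assume

- **(D)** $AA^T=nI_k$, $A\mu=0$ and $\max_{i,j}|a_{ij}|\le B$,

and one of the following, where $\bar\mu=n^{-1}\mathbf 1^T\mu$.

- **(C)** The rows of $Z$ are exchangeable, $A\mathbf 1=0$, and $\max_i|\mu_i-\bar\mu|\le Bn^{-1/2}\|\mu-\bar\mu\mathbf 1\|$.
- **(S)** The law of $Z$ is invariant under permutations and sign changes of rows, and $\max_i|\mu_i|\le Bn^{-1/2}\|\mu\|$.

The bounds involving $B$ are automatic when $\mu$ and the directions are constant within finitely many groups of comparable sizes. In Model (2.1) the rows of $Z$ are exchangeable, and the invariance in (S) holds if $\zeta_1,\zeta_2$ and $\varepsilon_i$ are symmetric. Condition (S) covers the uncentered direction needed to compare two groups with different means.

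**Theorem 3.1.** *Assume (2.2), (D), and either (C) or (S). Let $\gamma\sim N(0,I_k)$ and $\ell=\min(k,\log n)$. For all $n\ge3$, $m$ and $k$,*
$$\sup_{\mathcal R}\big|\mathbb P(T\in\mathcal R)-\mathbb P(\gamma\in\mathcal R)\big|\le C\ell^{12}\Delta^{1/36},$$
*where $\mathcal R$ ranges over products of intervals and $C$ depends only on $B$.*

No independence, moment or eigengap condition is imposed. We have not tried to optimize the exponents.

### 3.1. Test on a target direction

Take $k=1$ and $A=a^T$.

**Theorem 3.2.** *Assume (M1)–(M6), $H_0$, (D), and either (C) or (S), with $B$ fixed. Suppose that $m=o(\sqrt n)$, or that the entries of $E$ are i.i.d. from a fixed law and $m=m_n\ge2$ is arbitrary. Then $T\to N(0,1)$ in distribution.*

The second singular value may therefore be an outlier, lie at the edge of the noise spectrum, or be anywhere in the transition between the two.

The direction may also be estimated from group means. It is enough that $\hat a-a$ lie in a deterministic subspace of bounded dimension and that $\|\hat a-a\|=O_p(1)$. Indeed, for a deterministic unit vector $p$, exchangeability gives $\mathbb E\|P_Lp\|^2\le L/(n-1)+\mathbb E\|P_L\mathbf 1\|^2/n$. Since $L/n\le\max_i\|P_Le_i\|^2$, it follows that $p^T\hat u\to0$, and so $(\hat a-a)^T\hat u\to0$, in probability.

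When the second component is identifiable, (C), (S) and the bound $B$ can be dropped. The next result is elementary. It extends Theorem 3.1 of Feng and He (2009), with its implicit assumption $\sigma_2>0$, to growing $m$.

**Theorem 3.3.** *Assume (M1)–(M6), $H_0$, $\liminf\sigma_2>0$, $\mathbb E(\phi_2^T\varepsilon_1)^4=O(1)$ and $m=o(\sqrt n)$. If $a^T\mu=0$, $\|a\|^2=n$ and $\max_ia_i^2/n\to0$, then $T\to N(0,1)$ in distribution.*

### 3.2. A $\chi^2$ test with multiple directions

**Theorem 3.4.** *Under the assumptions of Theorem 3.2, with any fixed number $k$ of directions, $\|T\|^2\to\chi^2_k$ in distribution.*

### 3.3. Test based on maximum over directions

Let $\Phi$ be the standard normal distribution function, $c_k=\sqrt{2\log k}$ and $b_k=c_k-(2c_k)^{-1}\log(4\pi\log k)$.

**Theorem 3.5.** *Assume (M1)–(M6), $H_0$, (D), and either (C) or (S), with $B$ fixed. If $m=O(n^{1/2-c})$ for some $c>0$, then for any $k=k_n$,*
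$$\sup_t\big|\mathbb P(\max_jT_j\le t)-\Phi(t)^k\big|\to0.$$
*If $k\to\infty$, then $\mathbb P\{c_k(\max_jT_j-b_k)\le t\}\to e^{-e^{-t}}$.*

For bounded designs such as Hadamard contrasts, this confirms that normality is not needed in Theorem 3.3 of Feng and He (2009).

## 4. Examples

### 4.1. An uncentered direction with skewed errors

Let $m=3$, $\phi_1=e_3$, $\sigma=1$, $\sigma_2=0$, $\mu=(1,-1,\dots,1,-1)^T$ and $a=\mathbf 1$. Let the errors be i.i.d. from the centered two-point law satisfying $\varepsilon^2=1+\sqrt2\,\varepsilon$. All the stated assumptions of Feng and He (2009) hold.

The normalized sums of $\varepsilon_{i1}$, $\varepsilon_{i2}$ and $\varepsilon_{i1}\varepsilon_{i2}$ converge to independent standard normals $N_1,N_2,N_3$. The upper left $2\times2$ block of $\sqrt n(n^{-1}Y^TY-I)$ therefore converges to
$$UI_2+\begin{pmatrix}V&N_3\\N_3&-V\end{pmatrix},\qquad U=\frac{N_1+N_2}{\sqrt2},\quad V=\frac{N_1-N_2}{\sqrt2}.$$
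Eliminating the third coordinate changes this block by $O_p(n^{-1/2})$, so its top eigenvector gives the limit of the second right singular vector. Write $(V,N_3)=r(\cos\psi,\sin\psi)$. Then $T$ converges to $T_\infty=\pm\{N_1\cos(\psi/2)+N_2\sin(\psi/2)\}$, and
$$\mathbb ET_\infty^4=\tfrac14\mathbb E\{3(1+\sin\psi)^2+6V^2\cos^2\psi+V^4(1-\sin\psi)^2\}=\tfrac{25}8\ne3.$$
Thus the original theorem does need $\sigma_2>0$, and a gap-free theorem needs a condition such as (C) or (S).

### 4.2. Dependent errors with $m\asymp\sqrt n$

Let $m=\lceil\sqrt n\rceil$, $\phi_j=e_j$, $\mu=2\cdot\mathbf 1$, $\sigma=1$, $\sigma_1=0$ and $\sigma_2^2=1/2$. Let $\varepsilon_i$ be a vector of independent signs times an independent scalar $R_i$. Take $R_i^2=n/m$ with probability $1/n$, and otherwise equal to the constant that makes $\mathbb ER_i^2=1$. Then (M1)–(M6) hold.

With probability tending to $e^{-1}$, exactly one row is large. Given this event, Bai and Yin (1993) applied to the other rows gives, in operator norm,
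$$n^{-1}Y^TY=I+4\phi_1\phi_1^T+\tfrac12\phi_2\phi_2^T+dd^T+o_p(1),$$
where $d$ has entries $\pm m^{-1/2}$. The squared entry of $\hat u$ in the large row therefore tends to $1/2$.

Let $a$ have equally many entries $1$ and $-1$. Then $T=a^T\tilde u$, where $\tilde u$ is $\hat u$ centered and renormalized. Since $\tilde u$ is exchangeable, $T$ is uniformly sub-Gaussian, and expanding the fourth power gives
$$\mathbb ET^4=3-2\,\mathbb E\sum_i\tilde u_i^4+O(1/n)\le3-(2e)^{-1}+o(1).$$
The normal limit fails, so $m=o(\sqrt n)$ is sharp under (M3) in Theorems 3.2 and 3.3.

## 5. Conclusions

For bounded, centered directions, the null distributions of the three tests follow from exchangeability and delocalization. It does not matter whether the second component can be estimated. With symmetric noise, centering is unnecessary.

Three questions remain open. We do not know the best rate in Theorem 3.1. We have not treated uncentered directions with skewed i.i.d. errors and large $m$ outside Theorem 3.3. Finally, extending Theorem 3.5 to all $m$ would require a rate in Theorem 2.1(ii).

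## Appendix: Proofs of main results

In A.1–A.3, the constants in $\lesssim$ and $O(\cdot)$ depend only on $B$ and on the order of any moment considered.

### A.1. Randomization and preliminary bounds

Let $\Pi$ be independent of $Z$ and uniform on the permutation matrices under (C), or on the signed permutation matrices under (S). Replacing $Z$ by $\Pi^TZ$ does not change the law of $Y$. After multiplication by $\Pi$, the directions become $A\Pi^T$, which we again call $A$, and $YY^T$ becomes
$$K+yy^T,\qquad y=\Pi\mu+Z\phi.$$
We condition on $Z$ and the $v_j$, and study $W=A\hat u$.

After rescaling, $y=g+x$ with $g$ fixed and $\|x\|^2=n$. Here $x$ is proportional to $\Pi(\mu-\bar\mu\mathbf 1)$ under (C), and to $\Pi\mu$ under (S). The case where this vector vanishes is treated at the end of A.3.

Let $s=1$ under (C), let $s$ be a fair sign under (S), and write $\bar s$ for its mean. The columns $w_j$ of $A$ satisfy
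$$\bar s\sum_jw_j=0,\qquad\sum_jx_jw_j=0,\qquad\sum_jw_jw_j^T=nI_k,\qquad|x_j|,\ \|w_j\|_\infty\le B.\tag{A.1}$$
Take the $L$ that attains $\Delta$, put $P=P_L$, and set
$$\delta_0=L^{-1/2}+\max_i\|Pe_i\|+n^{-1/2}\|P\mathbf 1\|,\qquad\tau=\|\hat u-P\hat u\|,\qquad\delta=\delta_0+\mathbb E\tau.$$
We may assume that $\delta$ is smaller than a constant depending on $B$. Note that $1/n\le L/n\le\delta_0^2$.

Suppose for now that $\kappa_1>\kappa_2$. Put $\xi_j=v_j^Ty$, fix $1\le M\le(4B\delta_0)^{-1}$, and let $\mathcal G=\{|\xi_1|,|\xi_2|\ge1/M\}$. When $\xi_1\xi_2\neq0$, the secular equation
$$y^T(\lambda-K)^{-1}y=1$$
has a unique root in $(\kappa_2,\kappa_1)$. By interlacing, this root is the second eigenvalue of $K+yy^T$, and it is simple. Hence $\hat u=\pm u$, where
$$u=Ry,\qquad R=(\lambda-K)^{-1}/\|(\lambda-K)^{-1}y\|.$$
The eigenvalues of $R$ are $-t_1<0$ and $t_2\ge\dots\ge t_n>0$. Since $\sum_jt_j^2\xi_j^2=1$, we have $\|R\|\le M$ on $\mathcal G$. Define
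$$\rho_i=|u_i|+\|Re_i\|,\qquad r_i=\rho_i+\|ARe_i\|_\infty+|v_{1i}|+|v_{2i}|,\qquad\Lambda=M+\Big(\sum_ir_i^2\Big)^{1/2},$$
$$\eta=\max_i\rho_i+\Big(\sum_iR_{ii}^2\Big)^{1/2}+n^{-1/2}\big(1+|\mathbf 1^Tu|+|x^Tu|+\|R\mathbf 1\|+\|Rx\|\big).$$

**Lemma A.1.** *(a) $\mathbb P(|\xi_j|\le t)\lesssim t+\delta_0$ for $j=1,2$ and $t\ge0$.*

*(b) $\mathbb E(\Lambda^p;\mathcal G)\lesssim(M\ell)^p$ for every $p\ge1$.*

*(c) $\mathbb E(\eta^2/\Lambda^2;\mathcal G)\lesssim\delta$.*

*Proof.* (a) Under (C), $v_j^Tx$ is a linear permutation statistic with variance at least $1-\delta_0^2$ and summands of size $O(\delta_0)$. By Bolthausen (1984), its Kolmogorov distance from a normal law is $O(\delta_0)$. Under (S), condition on the permutation. The conditional variance $\sum_iv_{ji}^2x_i^2$ has mean 1 and variance $O(\delta_0^2)$, so the Chebyshev and Berry–Esseen inequalities give the claim.

(b) If $x^0$ has entries bounded by $B$ and $F$ is convex and 1-Lipschitz, then
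$$\mathbb P\{|F(\Pi x^0)-\mathbb EF(\Pi x^0)|>t\}\le Ce^{-ct^2}.\tag{A.2}$$
For permutations this is Theorem 3.1 of Adamczak, Chafaï and Wolff (2016). For signed permutations, apply Talagrand's (1995) inequality to the signs, and then that theorem to the conditional mean. Also, $x$ and each row of $A$ have mean zero and covariance between $I-\mathbf 1\mathbf 1^T/n$ and $2I$.

A sum of $l$ of the $\xi_j^2$ thus has mean at least $l-1$. By (A.2), applied to its square root, it is below $l/2$ with probability at most $Ce^{-cl}$. Therefore
$$\Theta_i=\max_l\Big(l/2-\sum_{j=i}^{i+l-1}\xi_j^2\Big)_+$$
has bounded moments of all orders. Summation by parts gives
$$\sum_{j\ge i}t_j^2\le2\sum_{j\ge i}t_j^2\xi_j^2+2t_i^2\Theta_i\qquad(i\ge2).\tag{A.3}$$
In particular, $\|R\|_F^2\lesssim M^2(1+\Theta_2)$ on $\mathcal G$.

It remains to bound $D=(\sum_i\|ARe_i\|_\infty^2)^{1/2}$. For each row $a$ of $A$, summation by parts gives
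$$\|Ra\|^2\le2\|R\|_F^2\max_l\|P_la\|^2/l,$$
and the maximum has bounded moments by (A.2). So $D\le\sqrt k\,\Xi\|R\|_F$ for a variable $\Xi$ with bounded moments.

For a second bound, (A.2) and a union bound give $\|AP_le_i\|_\infty\le\Xi'\sqrt{\log n}\,\|P_le_i\|$ for all $l$ and $i$, where $\Xi'$ has bounded moments. Write $R=-t_1P_1+\sum_{l\ge2}(t_l-t_{l+1})(P_l-P_1)$, with $t_{n+1}=0$. Then
$$D\lesssim\Xi'\sqrt{\log n}\sum_lt_l/\sqrt l\lesssim\Xi'\|R\|_F\log n.$$
The two bounds prove (b).

(c) We have $t_{L+1}\le\|R\|_F/\sqrt L\le\Lambda\delta_0$. Hence, for any unit vector $p$,
$$|p^Tu|+\|Rp\|\le(1+M)\|Pp\|+\tau+\Lambda\delta_0.$$
Apply this to $e_i$, $\mathbf 1/\sqrt n$ and $x/\sqrt n$. Next, $R_{ii}=(Pe_i)^TRe_i+\{R(I-P)\}_{ii}$, so (A.3) yields
$$\Big(\sum_iR_{ii}^2\Big)^{1/2}\le\delta_0\|R\|_F+\|R(I-P)\|_F\lesssim\Lambda\delta_0(1+\Theta_{L+1}^{1/2})+\tau.$$
Altogether, $\eta/\Lambda\lesssim\delta_0(1+\Theta_{L+1}^{1/2})+\tau+\|Px\|/\sqrt n$. Finally, $\tau\le1$ and $\mathbb E\|Px\|^2\le2L\le2n\delta_0^2$. ∎

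### A.2. An approximate Stein identity

Let $\chi=\chi_0(M\xi_1)\chi_0(M\xi_2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to 0 on $[-2,2]$ and to 1 outside $[-3,3]$. For a map $f$, let $|D^pf|$ be the sum of the absolute values of all $p$th-order partial derivatives of all its components.

**Lemma A.2.** *Let $f:\mathbb R^k\to\mathbb R^k$ be odd and $C^2$, with $|D^pf(z)|\le b(1+\|z\|_\infty)^{-p}$ for $p=0,1,2$. Then*
$$\big|\mathbb E\,\chi\{W^Tf(W)-\operatorname{div}f(W)\}\big|\lesssim b(M\ell)^{10}\delta^{1/2}.$$

*Proof.* Since $f$ is odd, we may take $W=Au$.

*Step 1: a transposition.* For $i\ne j$, multiply $\Pi$ by the reflection that exchanges $e_i$ and $se_j$, and mark the resulting quantities by primes. This preserves the law of $\Pi$. With $\alpha=sx_j-x_i$ and $\beta=sw_j-w_i$,
$$y'=y+h,\qquad h=\alpha(e_i-se_j),\qquad A'=A+\beta(e_i-se_j)^T,\qquad w_i'=sw_j.$$
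Put $\Psi=\chi'u_i'f(W')$. Then $\mathbb E\{\chi u_iw_i^Tf(W)\}=\mathbb E(sw_j^T\Psi)$, so
$$\frac{n-1}n\,\mathbb E\chi W^Tf(W)=\mathbb E\,\frac1n\sum_{i\ne j}sw_j^T\Psi.\tag{A.4}$$
Removing the factor $(n-1)/n$ costs at most $b/\sqrt n$, since $\|W\|_\infty\le\sqrt n$. A transposition changes $\xi_1$ and $\xi_2$ by at most $4B\delta_0\le1/M$. Thus $\chi$ and all the $\chi'$ vanish outside $\mathcal G$, and we work on $\mathcal G$.

*Step 2: the new eigenvector.* Write
$$\rho=\rho_i+\rho_j,\qquad r=r_i+r_j,\qquad d=|R_{ii}|+|R_{ij}|+|R_{jj}|\lesssim\rho.$$
Suppose first that $M\rho\le c_0$, for a small $c_0$ depending on $B$. Parametrize $\lambda'=\lambda+\vartheta/\|(\lambda-K)^{-1}y\|$. Because
$$R(I+\vartheta R)^{-1}=R-\vartheta R(I+\vartheta R)^{-1}R,$$
the secular equation for $y'$ becomes
$$\vartheta\,(u+Rh)^T(I+\vartheta R)^{-1}(u+Rh)=q,\qquad q=2u^Th+h^TRh.$$
Here $|q|+\|Rh\|\lesssim\rho$, and the quadratic form on the left is $1+O(M\rho)$ for $|\vartheta|\le2|q|$. So there is a root $\vartheta=q+O(M\rho^2)$. It satisfies $|\vartheta|\,\|R\|<1$, and hence $\lambda'\in(\kappa_2,\kappa_1)$.

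Whenever $\chi'\neq0$, we therefore have $u'=\nu z$, where
$$z=(I+\vartheta R)^{-1}(u+Rh),\qquad\nu=1/\|z\|,\qquad\|z-u\|\lesssim M\rho.$$
Let $J=R(I-2uu^T)$ and $\omega=2(u^Th)u-\vartheta z$. From $z=u+Rh-\vartheta Rz$ we get
$$z=u+Jh+R\omega,\qquad\|\omega\|\lesssim d+M\rho^2.$$
For $l\in\{i,j\}$, we have $|(Jh)_l|\lesssim d+\rho^2$ and $|(R\omega)_l|\lesssim\rho(d+M\rho^2)$. The rows of $AR$ have norm at most $\Lambda$. Consequently,
$$\nu=1-u^TJh+O\{M^2(d+\rho^2)\},$$
$$A'z=W+AJh+\beta(u_i-su_j)+O\{\Lambda^2(d+\rho^2)\},$$
the last in the supremum norm. Moreover, $|u^TJe_l|+\|AJe_l\|_\infty\lesssim\Lambda r_l$ for every $l$.

*Step 3: expansion of $\Psi$.* Let $G(\xi_1,\xi_2,\nu,t)=\chi_0(M\xi_1)\chi_0(M\xi_2)\,\nu f(\nu t)$, so that
$$\Psi=z_i\,G(\xi_1',\xi_2',\nu,A'z).$$
The decay assumed of $f$ gives $|DG|+|D^2G|\lesssim bM^2$ for $\nu\in[1/2,2]$. Each argument of $G$ moves by $O(\Lambda r)$ from $(\xi_1,\xi_2,1,W)$. By Taylor's formula, in the $\ell_1$ norm,
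$$G(\xi_1',\xi_2',\nu,A'z)=\chi f(W)+\Gamma h+\chi Df(W)\beta(u_i-su_j)+O\{b\Lambda^4(d+r^2)\}.$$
Here
$$\Gamma=(\partial_{\xi_1}G)v_1^T+(\partial_{\xi_2}G)v_2^T-(\partial_\nu G)u^TJ+(D_tG)AJ$$
does not depend on $(i,j,s)$, and $\|\Gamma e_l\|_1\lesssim b\Lambda^3r_l$. The total change in $G$ is $O(b\Lambda^3r)$. Multiplying by $z_i=u_i+(Jh)_i+(R\omega)_i$ gives
$$\begin{aligned}\Psi={}&u_i\chi f(W)+u_i\Gamma h+(Jh)_i\,\chi f(W)+\chi Df(W)\beta\,u_i(u_i-su_j)\\&+O\{b\Lambda^7(rd+\rho r^2)\}.\end{aligned}\tag{A.5}$$
This also holds when $M\rho>c_0$. In that case $\Psi$ and the four explicit terms are $O(b\Lambda^4)$, while $\rho r^2\gtrsim M^{-3}$.

*Step 4: summation.* By the Cauchy–Schwarz inequality,
$$\frac1n\sum_{i\ne j}(rd+\rho r^2)\lesssim\Lambda\Big(\sum_iR_{ii}^2\Big)^{1/2}+\frac{\Lambda^2}{\sqrt n}+\Lambda^2\max_i\rho_i\lesssim\Lambda^2\eta.$$
So the remainder in (A.5) contributes $O(b\Lambda^9\eta)$ to the sum in (A.4). In the four explicit terms we may include $j=i$, at a cost of $O(b\Lambda^4/\sqrt n)$.

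For fixed $i$, (A.1) shows that the averages over $j$ and $s$ of
$$sw_j,\qquad sw_j\alpha,\qquad sw_j\beta^T$$
are $0$, $0$ and $I_k$, respectively. Hence the first term of (A.5) disappears, as do the parts of the second and third terms that come from $\alpha e_i$. The part of the fourth term containing $u_i^2$ sums to $\chi\operatorname{div}f(W)$.

What is left, after summing over $i$, is
$$-\frac1n\sum_jw_j^T\Big[\Gamma e_j(\bar sx_j\mathbf 1^Tu-x^Tu)+\chi f(W)\{\bar sx_j(J^T\mathbf 1)_j-(J^Tx)_j\}+\chi u_jDf(W)(\bar sw_j\mathbf 1^Tu-W)\Big].$$
Since $\|J^Tp\|=\|Rp\|$ and $\|Df(W)W\|_1\le b$, this is $O(b\Lambda^4\eta)$. The total error is thus $O\{b\,\mathbb E(\Lambda^9\eta;\mathcal G)+b/\sqrt n\}$. Lemma A.1(b),(c) and the Cauchy–Schwarz inequality finish the proof. ∎

### A.3. Proof of Theorem 3.1

Take $M=\delta^{-1/36}$. By Lemma A.1(a), $\mathbb P(\chi\ne1)\lesssim1/M$.

Let $q=1+\lceil\log(2k)\rceil\lesssim\ell$ and $\langle z\rangle=(1+\sum_jz_j^{2q})^{1/(2q)}$. Then $\langle z\rangle\asymp1+\|z\|_\infty$ and $z^T\nabla\langle z\rangle\ge\langle z\rangle-1$. Hölder's inequality gives $|D^p\langle z\rangle|\lesssim(\ell/\langle z\rangle)^{p-1}$ for $p=1,2,3$. Lemma A.2 with $f=\nabla\langle\cdot\rangle$ therefore yields
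$$\mathbb E\chi\langle W\rangle\lesssim\ell^{12}.\tag{A.6}$$

We use two standard facts [Chernozhukov, Chetverikov and Kato (2017)]. First, moving every face of a rectangle by $t$ changes its standard normal probability by $O(t\sqrt\ell)$; this is Nazarov's inequality. Second, by composing a smooth step with the log-sum-exp function, the indicator of a rectangle can be bounded above and below by functions $F$ with values in $[0,1]$ that agree with it at sup-distance more than $2/M$ from the boundary, and satisfy $|D^pF|\lesssim\ell^{p-1}M^p$ for $p=1,2,3$.

Both $W$ and $\gamma$ are symmetric, so we may replace $F$ by its even part. The even function
$$S(z)=-\int_0^\infty\big\{\mathbb EF(e^{-t}z+\sqrt{1-e^{-2t}}\,\gamma)-\mathbb EF(\gamma)\big\}\,dt$$
obeys the same derivative bounds and solves $\operatorname{div}\nabla S-z^T\nabla S=F-\mathbb EF(\gamma)$.

Let $\psi$ be a smooth cutoff, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Apply Lemma A.2 to $f(z)=\psi(\langle z\rangle/M^2)\nabla S(z)$, for which $b\lesssim\ell^2M^7$. The term of $\operatorname{div}f$ that contains $\psi'$ is $O(1/M)$. With (A.6), we obtain
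$$|\mathbb EF(W)-\mathbb EF(\gamma)|\lesssim M^{-1}+\ell^{12}M^{-2}+\ell^{12}M^{17}\delta^{1/2}\lesssim\ell^{12}/M.$$
Hence
$$\sup_{\mathcal R}|\mathbb P(W\in\mathcal R)-\mathbb P(\gamma\in\mathcal R)|\lesssim\ell^{12}\delta^{1/36}.\tag{A.7}$$

Two cases were postponed. If $x=0$, then $\hat u$ does not depend on $\Pi$, and we condition on it too. The argument then applies with $\chi=1$, $h=0$, $R=0$, $z=u=\hat u$ and $r_i=|u_i|$.

If $x\neq0$ and $\kappa_1=\kappa_2$, discard the event $\xi_1\xi_2=0$, which has probability $O(\delta_0)$. The second eigenspace of $K+yy^T$ is then the orthogonal complement of $y$ within the top eigenspace of $K$. Since the basis is uniformly random, we may take $\hat u\propto\pm(\xi_2v_1-\xi_1v_2)$ without changing the unconditional law of $W$. This vector lies in the range of $P$. It is the limit, as $t\downarrow0$, of the second eigenvector obtained with $K+(1+t)v_1v_1^T+v_2v_2^T$ in place of $K$. Passing to the limit gives (A.7) with $\delta_0$ in place of $\delta$.

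Averaging and using Jensen's inequality, we get (A.7) unconditionally, with $\Delta$ in place of $\delta$. Finally, in the original coordinates, $\mathbb E|\mathbf 1^T\hat u|\le\sqrt n\,\Delta$. Outside an event of probability $O(\ell^{12}\Delta^{1/36})$, we thus have $n^{-1}(\mathbf 1^T\hat u)^2\le\Delta$ and $\|W\|_\infty\le\Delta^{-1/2}$. Then $\|T-W\|_\infty\lesssim\Delta^{1/2}$, and Nazarov's inequality completes the proof. ∎

### A.4. Proof of Theorem 2.1

Put $y=Y\phi_1$, so that $YY^T=K+yy^T$. Let $\lambda\in[\kappa_2,\kappa_1]$ be its second eigenvalue.

*Part (i).* We may assume that $\epsilon=m/\sqrt n$ is small. Complete $\phi_1,\phi_2$ to an orthonormal basis, and let $X$ have columns $Y\phi_2/(\sigma_2^2+\sigma^2)^{1/2},E\phi_3,\dots,E\phi_m$. Its rows $X_i$ are i.i.d. with mean zero and identity covariance, and $\mathbb Ey_iX_i=0$. Also,
$$\mathbb E\|X_i\|^4+n^{-1}\sum_i\mathbb Ey_i^4=O(m^2).$$
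Each of the five quantities
$$\Big\|\frac{X^TX}n-I\Big\|,\quad\frac{\|X^T\mathbf 1\|}n,\quad\frac{\|X^Ty\|}n,\quad\frac{\big|\|y\|^2-\mathbb E\|y\|^2\big|}n,\quad\max_i\frac{\|X_i\|^2}n\tag{A.8}$$
therefore has second moment $O(\epsilon^2)$; for the first, use the Frobenius norm. Outside an event of probability $O(\epsilon)$, all five are at most $\epsilon^{1/2}$.

Let $Q$ project on the column space of $X$, which is the range of $K$. On the good event, $\max_i\|Qe_i\|$, $\|Q\mathbf 1\|/\sqrt n$ and $\|Qy\|/\sqrt n$ are $O(\epsilon^{1/4})$. Put $y_\perp=y-Qy$. Since $\kappa_1\le(\sigma_2^2+\sigma^2)\|X\|^2$, (M5) gives $\|y_\perp\|^2-\kappa_1\ge cn$.

As $K\neq0$ and $y_\perp\ne0$, we have $\lambda>0$. The eigenvalue equation shows that $\hat u-Q\hat u$ is parallel to $y_\perp$, and that
$$\lambda\,y_\perp^T\hat u=\|y_\perp\|^2\{y_\perp^T\hat u+(Qy)^T\hat u\}.$$
Thus
$$\|\hat u-Q\hat u\|\le\frac{\|y_\perp\|\,\|Qy\|}{\|y_\perp\|^2-\kappa_1}=O(\epsilon^{1/4}).$$

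Take $L=m-1+\lceil\sqrt n\rceil$. Then $P_L-Q$ projects on a uniformly random subspace of the kernel of $K$. Hence $\mathbb E\|(P_L-Q)p\|^8=O(n^{-2})$ for each fixed unit vector $p$. This part of $P_L$ adds $O(n^{-1/8})=O(\epsilon^{1/4})$ to $\Delta$, which proves (i).

*Part (ii), when $m/n\to0$.* By passing to subsequences, we may assume throughout (ii) that $m/n$ has a limit in $[0,\infty]$. If the limit is zero, it suffices to show that the quantities (A.8) tend to zero in probability, and then to repeat the argument above.

The extreme singular values of an $n\times\lfloor cn\rfloor$ matrix with the given entries, divided by $\sqrt n$, converge to $1\pm\sqrt c$ for $0<c<1$ [Bai and Yin (1993)]. Embedding $E$ in such a matrix gives $\|n^{-1}E^TE-I\|\to0$. Also $\|E^T\zeta_2\|/n\to0$, so the first quantity tends to zero. The next three have second moments $O(m/n)$, since now $\sum_i\mathbb Ey_i^4=O(n)$. For the last, use $\operatorname{Var}\|\varepsilon_i\|^2=O(m)$, (M2) and a union bound.

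*Part (ii), when $\sqrt{n/m}\to\varrho<\infty$.* Put
$$E_0=E(I-\phi_1\phi_1^T-\phi_2\phi_2^T),\qquad N=(E_0E_0^T-mI)/\sqrt{mn},$$
$$\hat y_j=\frac{Y\phi_j}{\|Y\phi_j\|},\qquad s_j=\frac{\|Y\phi_j\|^2}{\sigma^2\sqrt{mn}}.$$
After a common increasing affine transformation, $K$ becomes $N+s_2\hat y_2\hat y_2^T$ and $YY^T$ becomes $K+s_1\hat y_1\hat y_1^T$. We use this scale from now on. By (M5), $s_2\le(1-c)s_1$ with probability tending to one.

The empirical spectral law of $(EE^T-mI)/\sqrt{mn}$ converges to a law $\nu$ with upper edge $t_+=2+\varrho$ and density of order $\sqrt{t_+-t}$ near that edge [Marčenko and Pastur (1967); Bai and Yin (1988)]. Its largest eigenvalue converges to $t_+$ [Yin, Bai and Krishnaiah (1988) for $\varrho>0$; Chen and Pan (2012) for $\varrho=0$]. Since $EE^T-E_0E_0^T$ is positive semidefinite of rank at most two, both statements hold for $N$.

We need a version of the isotropic global law of Bai, Miao and Pan (2007). Fix $z$ with $\operatorname{Im}z>0$. Let $G=(N-z)^{-1}$ and $\mathfrak m=\int(t-z)^{-1}d\nu(t)$. For $p,p'$ among $\mathbf 1$, $Y\phi_1$ and $Y\phi_2/(\sigma_2^2+\sigma^2)^{1/2}$, we claim that, in probability,
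$$\max_i|G_{ii}-\mathfrak m|\to0,\qquad n^{-1/2}\max_i|(Gp)_i|\to0,\qquad n^{-1}(p^TGp'-\mathfrak m\,p^Tp')\to0.\tag{A.9}$$

Let a superscript $(i)$ denote deletion of the $i$th array. Schur's formula gives
$$G_{ii}^{-1}=N_{ii}-z-\varepsilon_i^TH_i\varepsilon_i/n,\qquad H_i=E_0^{(i)T}G^{(i)}E_0^{(i)}/m.$$
The identity $E_0E_0^T=mI+\sqrt{mn}\,N$ shows that $\|H_i\|_F=O(\sqrt n)$ and $\|E_0^{(i)T}G^{(i)}\|=O(\sqrt m)$. Together with interlacing, it also shows that $\operatorname{tr}H_i-\operatorname{tr}H_1=O(1)$.

The variables $|\varepsilon_1^TH\varepsilon_1-\operatorname{tr}H|^2$, over all $m$ and all $\|H\|_F\le1$, are uniformly integrable. Indeed, the off-diagonal part of the quadratic form is bounded in $L^4$. After truncating the entries, the diagonal part is the sum of a term bounded in $L^4$ and a term uniformly small in $L^2$. Hence, for every $t>0$,
$$n\,\mathbb P\big(|\varepsilon_1^TH\varepsilon_1-\operatorname{tr}H|>t\sqrt n\,\|H\|_F\big)\to0$$
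uniformly in $H$. Apply this to $H_i$ and to $I-\phi_1\phi_1^T-\phi_2\phi_2^T$. It follows that $\max_i|G_{ii}-G_{11}|\to0$. As the average of the $G_{ii}$ tends to $\mathfrak m$, the first claim holds.

Next, put $\omega_i(p)=\varepsilon_i^TE_0^{(i)T}G^{(i)}p^{(i)}/\sqrt{mn}$. Then $\mathbb E|\omega_i(p)|^4=O(1)$, and
$$(Gp)_i=G_{ii}\{p_i-\omega_i(p)\},$$
$$p^TGp'-p^{(i)T}G^{(i)}p'^{(i)}=G_{ii}\{p_i-\omega_i(p)\}\{p_i'-\omega_i(p')\}.$$
The first identity proves the second claim. Also $\mathbb E\,p_i\omega_i(p')=0$, because $\mathbb E\,p_i\varepsilon_i$ lies in the span of $\phi_1,\phi_2$. So the first identity shows that the last expression in (A.9) has mean $o(1)$. By the second identity and the Efron–Stein inequality, its variance is $O(1/n)$. This proves (A.9).

The Sherman–Morrison formula now transfers (A.9) to $K$; the denominator $s_2^{-1}+\hat y_2^TG\hat y_2$ has imaginary part tending to $\operatorname{Im}\mathfrak m>0$. Thus the spectral measures of $K$ at $\mathbf 1/\sqrt n$, at $\hat y_1$, and uniformly at the $e_i$ all converge to $\nu$.

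Take $L=\lfloor\epsilon n\rfloor$ for a small $\epsilon>0$. Then $\kappa_L$ and $\kappa_{L+1}$ converge to the upper $\epsilon$-quantile $t_\epsilon<t_+$ of $\nu$. Therefore $\max_i\|P_Le_i\|^2$ and $\|P_L\mathbf 1\|^2/n$ are at most $\epsilon+o_p(1)$.

It remains to show that $\tau=\|\hat u-P_L\hat u\|\to0$ in probability. Along subsequences we may argue pathwise and assume that $\lambda$ converges in $[t_+,\infty]$. Let $\nu_n$ be the spectral measure of $K$ at $\hat y_1$, and put $\alpha=s_1\hat y_1^T\hat u$. Then $(\lambda-K)\hat u=\alpha\hat y_1$, so
$$\tau\le|\alpha|/(\lambda-\kappa_{L+1}).$$

Suppose that $\lambda\to t_+$. For every $t'<t_+$, we eventually have $\alpha^2\int_{t\le t'}(\lambda-t)^{-2}d\nu_n\le1$. Since $\int(t_+-t)^{-2}d\nu=\infty$, it follows that $\alpha\to0$, and hence $\tau\to0$.

Otherwise, fix $t'$ strictly between $t_+$ and $\lim\lambda$, and write $g(\lambda)=\int(\lambda-t)^{-1}d\nu$. Now $\kappa_1\ge\lambda$ lies above the spectrum of $N$. Its secular equation and (A.9) give $1/s_2=g(\kappa_1)\{1+o(1)\}$, and so
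$$1/s_1\le(1-c)g(\lambda)\{1+o(1)\}.$$
On the other hand, split $\hat y_1^T\hat u$ at $t'$ in the spectrum of $K$. As $\nu_n(t',\infty)\to0$,
$$\alpha/s_1=\alpha\int_{t\le t'}(\lambda-t)^{-1}d\nu_n+o(1)=\alpha g(\lambda)\{1+o(1)\}+o(1).$$
The last two displays imply $\alpha g(\lambda)\to0$. Since $g(\lambda)\asymp1/(\lambda-\kappa_{L+1})$, again $\tau\to0$.

We conclude that $\limsup\Delta\le2\sqrt\epsilon$, and $\epsilon$ is arbitrary. ∎

### A.5. Proofs of Theorems 3.2–3.5

For fixed $k$, Theorems 2.1 and 3.1 give $T\to N(0,I_k)$. This proves Theorems 3.2 and 3.4.

Under the assumptions of Theorem 3.5, $\Delta=O(n^{-c/4})$ and $\ell\le\log n$, so the bound in Theorem 3.1 tends to zero. The Gumbel limit is then the classical one for independent normal variables [Leadbetter, Lindgren and Rootzén (1983)].

For Theorem 3.3, let $S=n^{-1}Y^TY$. The vector $\phi_2$ is an eigenvector of $\mathbb ES$ for its second eigenvalue $\sigma_2^2+\sigma^2$, which stays separated from the others. Independence of the rows gives
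$$\mathbb E\|S-\mathbb ES\|_F^2=O(m^2/n),\qquad\mathbb E\|(S-\mathbb ES)\phi_2\|^2=O(m/n).$$
So the second eigenvector of $S$, suitably signed, satisfies $\|\hat\phi_2-\phi_2\|=O_p(\sqrt{m/n})$, and $\hat\sigma^2=\sigma_2^2+\sigma^2+o_p(1)$. Since $a^TY=a^TZ$ and $\mathbb E\|Z^Ta\|^2=O(nm)$,
$$n^{-1/2}a^TY\hat\phi_2=n^{-1/2}\sum_ia_i(\sigma_2\zeta_{2i}+\sigma\phi_2^T\varepsilon_i)+O_p(m/\sqrt n).$$
Lyapunov's theorem completes the proof. This argument does not need the random effects to be identically distributed. ∎
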